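\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\Lap}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}

\title{Resolving Memory below the Sampling Interval:\\ Sharp Rates for Asymptotically Linear Generalized Langevin Equations under L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-dimensional generalized Langevin equation with Brownian and symmetric $\alpha$-stable forcing, observed along one trajectory at $n$ times with a fixed spacing. The force is a known linear term plus an unknown bounded term. The noise amplitudes are unknown, bounded, and possibly history dependent, with the jump amplitude bounded below. Colored forcing and measurement errors of unknown law are allowed if they are independent of the drivers and have bounded sixth moments. The memory kernel is $s$-H\"older, nonzero at the origin, and an exponential polynomial of bounded order beyond a fixed time. For compact classes of such kernels satisfying a stability and a nonresonance condition, and for $\alpha(s+1)>1$, we construct an estimator with uniform error of order $(\log n/n)^{s/(\alpha(s+2)+1)}$. This rate is minimax near every kernel in the class, even when the sampling interval is longer than the memory. Without jumps, the minimax error is at least of order $(\log n)^{-s}$. Without a restriction on the tail of the kernel, distinct kernels can produce identically distributed samples.
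\end{abstract}

\noindent\textbf{AMS subject classifications:} 45D05, 60G52, 62G05, 62M09, 65R32.\\
\textbf{Key words:} generalized Langevin equation; memory kernel; aliasing; stable noise; minimax rate.

\section{Introduction}
\label{sec:intro}

A generalized Langevin equation (GLE) represents eliminated degrees of freedom by a memory kernel and a random force~\cite{zwanzig,mori}. At equilibrium the fluctuation--dissipation relation ties the two together, and the kernel can be fitted to correlation functions~\cite{lei}. For driven systems this relation is unavailable. The data must then distinguish the memory of the system from the correlations of its forcing.

Yang, Gao, and Chen~\cite{ygc} address this separation for GLEs with Brownian and symmetric $\alpha$-stable forcing. Their method uses Kramers--Moyal moments of increment ensembles, and it makes two demands on the data. The members of an ensemble should share the entire velocity history, and the time lag should be small. Accordingly, their kernel bound contains history-mismatch and finite-lag terms that do not decrease with the ensemble size. A recorded time series has one history and a lag set by the instrument. We ask whether such a record determines the kernel, including its behavior between sampling times, and with what accuracy.

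For Gaussian forcing there are regularized correlation methods~\cite{langlu}, likelihood methods~\cite{vroylandt}, and fitting procedures designed for coarse sampling~\cite{tepper}. Rei\ss~\cite{reiss} obtained the minimax $L^2$ exponent $s/(2s+3)$ for an affine delay equation observed continuously. K\"uchler and S{\o}rensen~\cite{ks} treated discrete samples in parametric delay models. The obstacle at a fixed lag is aliasing~\cite{phillips,hs}: Gaussian samples reveal only a folded spectrum.

Heavy tails are known to accelerate estimation in discrete autoregressions~\cite{hk}. In continuous time, Kampf, Shevchenko, and Spodarev~\cite{kss} estimate the kernel of a stable moving average from high-frequency data, and point out that fixed-lag data do not identify it in general. Belomestny, Panov, and Woerner~\cite{bpw} use fixed-lag data to estimate the L\'evy measure when the kernel is known. We are not aware of a published nonparametric rate for the memory kernel at a fixed lag under stable forcing.

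We start from two known ideas. Near an extreme, a stable moving average resembles a multiple of its kernel~\cite{rootzen}. Also, short unsynchronized trains of samples of one waveform trace out a curve that carries information about the waveform~\cite{rup}. Thus each large jump of a GLE is an impulse-response experiment, performed at an unknown offset from the sampling grid and with an unknown strength. These unknowns leave the response undetermined up to two periodic functions. The central step of this paper shows that the Volterra structure removes this infinite-dimensional ambiguity with no loss in the rate. Our results are as follows.

\begin{itemize}
\item For compact classes of $s$-H\"older kernels with exponential polynomial tails, satisfying the nondegeneracy, stability, and nonresonance conditions of Section~\ref{sec:kernels}, we prove a stability estimate for recovering the kernel from samples of its response with unknown offsets and amplitudes (Theorem~\ref{thm:stability}).
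\item For these classes and $\alpha(s+1)>1$, we construct an estimator from one fixed-lag trajectory with uniform error of order $(\log n/n)^{s/(\alpha(s+2)+1)}$ (Theorem~\ref{thm:upper}). The linear part of the force is known. The index $\alpha$, the bounded part of the force, the noise amplitudes, and the laws of the colored forcing and measurement errors are unknown, subject to the bounds of Section~\ref{sec:model}.
\item We prove that this rate, including its logarithm, is optimal near every admissible kernel, and that no polynomial rate is possible there without jumps (Theorem~\ref{thm:lower}). We also show that some restriction on the tail is necessary (Proposition~\ref{prop:alias}).
\end{itemize}

Section~\ref{sec:prelim} defines the model and the kernel classes. Section~\ref{sec:method} describes the estimator and states the main results. Section~\ref{sec:examples} checks the hypotheses in examples, and Section~\ref{sec:conclusions} concludes. All proofs are in Appendix~\ref{app}.

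\section{Preliminaries}
\label{sec:prelim}

We write $\Lap$ for the Laplace transform, $*$ for convolution on $[0,\infty)$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,\infty)$. The space $C^s$ consists of functions whose derivative of order $\lceil s\rceil-1$ is H\"older with exponent $s+1-\lceil s\rceil$. When written with a numeral, $C^1$ and $C^2$ have their usual meaning. The numbers $a\in\RR$ and $h,T,s>0$ and the integer $N\ge0$ are fixed and known, and
\[
\beta=s+2 .
\]

\subsection{Model formulation}
\label{sec:model}

Let $(W,L)$ be a L\'evy process relative to a filtration $(\mathcal F_t)$, with independent components. Here $W$ is a standard Brownian motion and $L$ is a standard symmetric $\alpha$-stable motion, $0<\alpha<2$. Its L\'evy measure is $\nu(\dd z)=c_\alpha|z|^{-1-\alpha}\dd z$, with tail $\Lambda(x)=\nu(|z|>x)=2c_\alpha x^{-\alpha}/\alpha$. The velocity satisfies
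\begin{equation}
\dd v_t=\Big[-av_t-\int_0^t\gamma(t-r)v_r\,\dd r+f_t+\xi_t\Big]\dd t+\sigma_t\,\dd W_t+\kappa_t\,\dd L_t,
\label{eq:gle}
\end{equation}
and the data are
\[
Y_k=v_{kh}+\eta_k,\qquad k=1,\dots,n .
\]
For $A\ge1$, we say that the forcing is \emph{bounded by $A$} if the following hold.
\begin{itemize}
\item The processes $f,\sigma,\kappa$ are predictable, with $|f_t|\le A$, $|\sigma_t|\le A$, and $A^{-1}\le\kappa_t\le A$.
\item The variable $v_0$, the measurable process $\xi$, and the sequence $\eta$ are $\mathcal F_0$-measurable, and $\EE v_0^6$, $\EE\xi_t^6$, $\EE\eta_k^6$ are at most $A$.
\end{itemize}
Thus $\xi$ and $\eta$ are independent of $(W,L)$. They need not be centered, stationary, or weakly dependent. The model of~\cite{ygc}, with force $F(v)=-av+f(v)$ and bounded functions $f$ and $\sigma$, corresponds to $f_t=f(v_{t-})$, $\sigma_t=\sigma(v_{t-})$, constant $\kappa$, and $\xi=0$.

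Our negative results hold already in the \emph{linear model}. In it, $v_0$, $f$, $\xi$, and $\eta$ vanish, $\alpha$ is known, and $\sigma>0$ and $\kappa\ge0$ are known constants.

\subsection{Memory representation and admissible kernels}
\label{sec:kernels}

Consider pairs $(\gamma,Q)$, where $\gamma:[0,\infty)\to\RR$ is $C^s$ on bounded intervals and $Q$ is a real monic polynomial of degree $N$. The first condition concerns the tail.
\begin{itemize}
\item[(A1)] The zeros of $Q$ have negative real parts, and $Q(\dd/\dd t)\gamma=0$ on $(T,\infty)$.
\end{itemize}
The kernel is therefore nonparametric on $[0,T]$. Beyond $T$ it has a Markov embedding of dimension at most $N$, with unknown exponents. The case $N=0$ is finite memory.

Under (A1), $\Lap\gamma$ is the transform of $\gamma\mathbf 1_{[0,T]}$ plus $e^{-\lambda T}$ times a strictly proper rational function with denominator $Q$. Hence
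\[
\chi(\lambda)=\lambda+a+\Lap\gamma(\lambda)
\]
is meromorphic on $\mathbb C$. In each right half-plane it equals $\lambda+O(1)$ at infinity and has finitely many zeros. The pair is \emph{admissible} if it also satisfies the following.
\begin{itemize}
\item[(A2)] $\gamma(0)\ne0$, and $\chi$ has no zero with $\re\lambda\ge0$.
\item[(A3)] The zeros of $\chi$ have at least two different real parts. Let $\rho_1>\rho_2$ be the two largest, and let $\mathcal Z$ be the set of zeros with real part at least $\rho_2$. Then no point $\lambda+2\pi\mathrm il/h$, with $\lambda\in\mathcal Z$ and $l\in\mathbb Z\setminus\{0\}$, is a zero of $\chi$ or of $Q$.
\end{itemize}
An \emph{admissible class} $\Theta$ is a set of admissible pairs that is bounded in $C^s[0,T+1]$ and compact for uniform convergence of $\gamma$ on $[0,T+1]$ together with convergence of the coefficients of $Q$. We often write $\gamma\in\Theta$. The next result shows that (A3) is mild and does not require a small lag.

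\begin{proposition}[Admissibility]
\label{prop:adm}
Let $(\gamma_0,Q_0)$ satisfy \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item[(a)] If $\gamma_0$ is not an exponential polynomial on all of $[0,\infty)$, its characteristic zeros have at least two real parts. Whenever they have two real parts, \textup{(A3)} holds for all $h$ outside a locally finite subset of $[0,\infty)$.
\item[(b)] If the pair is admissible, then for all small $\varrho>0$ the set
\[
\Theta_\varrho(\gamma_0)=\{(\gamma_0+g,Q_0):\ g=0\text{ on }[T,\infty),\ \|g\|_{C^s[0,\infty)}\le\varrho\}
\]
is an admissible class.
\end{enumerate}
\end{proposition}

\subsection{The impulse response on the sampling grid}

The impulse response $G$ solves $G'=-aG-\gamma*G$ with $G(0)=1$, so that $\Lap G=1/\chi$. We set $G(t)=0$ for $t<0$; derivatives of $G$ refer to its restriction to $[0,\infty)$. Variation of constants gives
\begin{equation}
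v_t=G(t)v_0+\int_0^tG(t-r)\big[(f_r+\xi_r)\,\dd r+\sigma_r\,\dd W_r+\kappa_r\,\dd L_r\big].
\label{eq:voc}
\end{equation}
Accents and indices on a kernel carry over to its response.

\begin{lemma}[Response estimates]
\label{lem:response}
Let $\Theta$ be an admissible class. There are $C,\omega>0$ such that the following hold for all $\gamma,\tilde\gamma\in\Theta$.
\begin{enumerate}
\item[(a)] For $t\ge0$,
\[
\|\gamma\|_{C^s[t,t+1]}+\|G\|_{C^\beta[t,t+1]}+\|G*\tilde G\|_{C^\beta[t,t+1]}\le Ce^{-\omega t}.
\]
Convergence in $\Theta$ implies convergence of $G$ in $C^2$ on bounded subintervals of $[0,\infty)$.
\item[(b)] Put $g=\tilde\gamma-\gamma$, $\Psi(t)=\int_0^tg$, $\Delta=\tilde G-G$, and $S=G'+\tilde G'+G'*\tilde G'$. Then
\begin{gather}
\Delta=-G*\tilde G*g,\qquad \Delta'=-\Psi-S*\Psi,\label{eq:difference}\\
\|\Psi\|_{C[0,T+1]}+\sup_{t\ge T}e^{\omega t}|g(t)|\le C\|\Delta'\|_{C[0,T+1]}.\label{eq:tail}
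\end{gather}
\item[(c)] For each $\gamma$ there are $\rho_3<\rho_2$ and nonzero polynomials $p_\lambda$ such that
\begin{equation}
G(t)=\sum_{\lambda\in\mathcal Z}p_\lambda(t)e^{\lambda t}+O(e^{\rho_3t}),\qquad t\to\infty .
\label{eq:expansion}
\end{equation}
The expansion may be differentiated once, with a remainder of the same order.
\end{enumerate}
\end{lemma}

When $G$ is known, finitely many samples determine the time and size of an impulse.

\begin{lemma}[Separation of offsets]
\label{lem:separation}
Let $\Theta$ be an admissible class, $H>0$, and $j_0$ an integer with $j_0h>H$. There are $j_1\ge j_0$ and $c_0>0$ such that, for $\gamma\in\Theta$, $|t|,|t'|\le H$, and $c\in\RR$,
\begin{equation}
\max_{j_0\le j\le j_1}|G(t+jh)-cG(t'+jh)|\ge c_0\big(|t-t'|+|c-1|\big).
\label{eq:separation}
\end{equation}
\end{lemma}

Let $\bar G=\sup_\Theta\|G\|_\infty$. Taking $c=0$ in \eqref{eq:separation} and using Lemma~\ref{lem:response}(a), we fix $g_0\in(0,1]$ and an integer $m_0$ such that, throughout $\Theta$,
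\begin{equation}
\max_{0\le j\le m_0}|G(u+jh)|\ge g_0\quad(0\le u\le h),\qquad |G(t)|\le g_0/4\quad(t\ge m_0h).
\label{eq:m0}
\end{equation}

\section{Proposed method}
\label{sec:method}

The estimator extracts the largest excursions from the record. It then seeks a kernel whose response explains several of them at every offset from the sampling grid.

\subsection{Observation data and bursts}

Put $\ell=\lceil\log^2n\rceil$ and $q=\lceil\log n\rceil$. An index $k\in(\ell,n-\ell]$ is a \emph{burst at level $R$} if $|Y_k|\ge R$ and $|Y_j|<R$ for $k-\ell\le j<k$. Let $\mathcal N(R)$ be the largest size of a subset of $\{k:|Y_k|\ge R\}$ whose elements are more than $\ell$ apart.

For a resolution $\delta\in\{h,h/2,h/4,\dots\}$, we use the level $R=\delta^{-\beta}$ and divide $[0,h)$ into the \emph{bins} $[(i-1)\delta,i\delta)$. Given a constant $K$, let $\widehat\delta$ be the smallest resolution with
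\begin{equation}
(\delta/h)\,\mathcal N(\delta^{-\beta})\ge K\log n,
\label{eq:select}
\end{equation}
and put $\widehat\delta=h$ if there is none. This rule asks for about $K\log n$ bursts per bin and does not involve $\alpha$.

\subsection{Memory kernel reconstruction}

Fix a window length $m\ge m_0$, and let $n$ be large enough that $\ell>m+m_0+1$. For a burst $k$, a bin $I$, and a candidate $\tilde\gamma$, define
\begin{equation}
\operatorname{res}_k(I,\tilde\gamma)=\inf_{u\in I,\ 0\le i\le m_0,\ z\in\RR}\ \max_{-1\le j\le m}\big|Y_{k-i+j}-z\tilde G(u+jh)\big| .
\label{eq:residual}
\end{equation}
Here $u$ is the offset of the jump and $z$ is its size. The integer $i$ allows for late detection. Some bursts are contaminated by other jumps, so we use an order statistic:
\begin{equation}
\mathcal J(\tilde\gamma)=\max_I\ \big\{\text{the $q$th smallest value of $\operatorname{res}_k(I,\tilde\gamma)$ over all bursts $k$}\big\}.
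\label{eq:criterion}
\end{equation}
The estimator $\widehat\gamma_n$ is the first element of a fixed dense sequence in $\Theta$ with $\mathcal J\le\inf_\Theta\mathcal J+1$. It exists because $\mathcal J$ is upper semicontinuous. If there are fewer than $q$ bursts, we take the first element of the sequence.

\begin{algorithm}[ht]
\caption{Kernel recovery at a fixed lag}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $Y_1,\dots,Y_n$; class $\Theta$; constants $m_0,m,K$.
\ENSURE $\widehat\gamma_n$.
\STATE Select $\widehat\delta$ by \eqref{eq:select}.
\STATE Find the bursts at level $\widehat\delta^{-\beta}$ and form the bins of length $\widehat\delta$.
\STATE Minimize \eqref{eq:criterion} over $\Theta$ to within an additive error of one.
\end{algorithmic}
\end{algorithm}

\subsection{Identifiability and error analysis}

\paragraph{The ambiguity at a fixed lag.}
Suppose that $c(t)$ and $\phi(t)-t$ are $h$-periodic, $c$ does not vanish, and $\phi$ is increasing with $\phi(0)=0$. The responses $G(t)$ and $c(t)G(\phi(t))$ then generate the same set of sampled bursts. If $c=(\phi')^{1/\alpha}$, even the frequencies of the bursts agree, by the change-of-variables invariance of stable integrals~\cite{rosinski}. An added Brownian term need not break this symmetry.

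\begin{proposition}[Exact aliases]
\label{prop:alias}
Let $\gamma_0$ be a decaying exponential polynomial with no characteristic zero in $\re\lambda\ge0$. There are smooth, exponentially decaying kernels $\tilde\gamma\ne\gamma_0$, arbitrarily close to $\gamma_0$ in $C^s[0,\infty)$ and also without such zeros, for which $(Y_k)_{k\ge1}$ has the same law in the linear model as under $\gamma_0$.
\end{proposition}

\paragraph{Stable removal of the ambiguity.}
Smoothness and exponential decay are therefore insufficient. On an admissible class, however, the unknown offsets and amplitudes cost only a constant factor.

\begin{theorem}[Stability with unknown offsets and amplitudes]
\label{thm:stability}
Let $\Theta$ be an admissible class and $H\ge h$. There are $m$ and $C$ with the following property. Let $\gamma,\tilde\gamma\in\Theta$ and $0<\delta\le h$. Suppose that every closed subinterval of $[0,h]$ of length $\delta$ contains a point $u$ for which there are $t\in[-H,H]$ and $c\in\RR$ with
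\begin{equation}
\max_{-1\le j\le m}|\tilde G(u+jh)-cG(t+jh)|\le\delta^\beta .
\label{eq:match}
\end{equation}
Then $\|\tilde\gamma-\gamma\|_\infty\le C\delta^s$.
\end{theorem}

No regularity of $t$ or $c$ as functions of $u$ is assumed. The conclusion persists if $m$ is increased.

\paragraph{The minimax rate.}
Define
\[
r_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{\alpha(s+2)+1}} .
\]

\begin{theorem}[Recovery from one trajectory at a fixed lag]
\label{thm:upper}
Let $\Theta$ be an admissible class and $A\ge1$. The constants $m$ and $K$ in Algorithm~\ref{alg} can be chosen, independently of $\alpha$, so that for every $\alpha\in(0,2)$ with $\alpha(s+1)>1$,
\[
\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup\ \PP\big(\|\widehat\gamma_n-\gamma\|_\infty>xr_n\big)=0 .
\]
The supremum is over all models \eqref{eq:gle} with $\gamma\in\Theta$ and forcing bounded by $A$.
\end{theorem}

In particular, two such models with different kernels cannot have the same sampled law, whatever their forcing terms. No fluctuation--dissipation relation is used.

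\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $(\gamma_0,Q_0)$ be admissible, and let $\varrho>0$ be as in Proposition~\ref{prop:adm}(b). In the linear model there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\gamma_n}\ \sup_{\gamma\in\Theta_\varrho(\gamma_0)}\PP\big(\|\check\gamma_n-\gamma\|_\infty\ge c\,r_n^*\big)\ge\frac12,
\]
where the infimum is over all estimators, and
\begin{enumerate}
\item[(a)] $r_n^*=r_n$ if $\kappa>0$ and $\alpha(s+1)>1$;
\item[(b)] $r_n^*=(\log n)^{-s}$ if $\kappa=0$.
\end{enumerate}
\end{theorem}

The exponent has a simple interpretation. A bin of length $\delta$ receives about $n\delta R^{-\alpha}$ jumps larger than $R$, and each reveals the response with error of order $1/R$. The response has $s+2$ derivatives, so we take $1/R=\delta^{s+2}$. Filling all bins requires $n\delta R^{-\alpha}\asymp\log n$, which gives $\delta^s\asymp r_n$.

\section{Examples}
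\label{sec:examples}

The examples are analytical; we report no simulations.

\paragraph{A Prony kernel with nonlinear forcing.}
The reference kernel of~\cite{ygc} is a sum of five decaying exponentials with positive weights, three of which have distinct real exponents. Take $a=0$ and $N=5$. Every term of $\Lap\gamma$ has positive real part on $\re\lambda\ge0$, so (A2) holds. The function $\chi$ changes sign between consecutive real poles, so it has two distinct real zeros. By Proposition~\ref{prop:adm}, for every lag outside a locally finite set our theorems apply to this kernel and its small H\"older perturbations on $[0,T]$. Theorem~\ref{thm:upper} covers the choices $F=0$, $F(v)=\sin2v$, $\sigma(v)=(1+\cos v)/2$, and $\alpha=1.6$ used in that paper.

\paragraph{Memory shorter than the lag.}
Let $N=0$, $\gamma(0)\ne0$, and $a>\|\gamma\|_{L^1}$. Then (A2) holds, and $\gamma$ is not an exponential polynomial. The kernel is thus admissible for all $h>T$ outside a locally finite set. Its whole support fits between two consecutive samples, yet it is recovered at rate $r_n$ when $\alpha(s+1)>1$. If also $\alpha<2(s+1)/(s+2)$, the exponent exceeds the exponent $s/(2s+3)$ for continuous observation under Brownian forcing~\cite{reiss}.

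\paragraph{Cases not covered.}
The hypotheses exclude the cubic force and the algebraically decaying kernel also tested in~\cite{ygc}. They exclude a single exponential kernel with an underdamped or critically damped response, since its characteristic zeros have only one real part. The condition $\alpha(s+1)>1$ is automatic for $\alpha\ge1$ but requires extra smoothness for smaller $\alpha$.

\section{Conclusions}
\label{sec:conclusions}

For admissible kernels, forces that are linear up to a bounded term, and $\alpha(s+1)>1$, stable jumps replace both repeated histories and small time steps. One noisy fixed-lag record determines the kernel at the minimax rate $r_n$. Any fixed positive jump amplitude gives this polynomial rate, whereas Brownian forcing alone permits at best a logarithmic one.

The constants in Theorem~\ref{thm:stability} come from a compactness argument and are not explicit, and we do not claim that \eqref{eq:criterion} can be minimized efficiently. Open problems include a practical algorithm, superlinear forces, matrix kernels, and the range $\alpha(s+1)\le1$.

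\appendix
\section{Proofs}
\label{app}

Constants $C,c$ may change from line to line, and $\omega$ may be decreased finitely many times. They are uniform over the class and the forcing.

\subsection{Admissibility and response estimates}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
(a) The function $Q_0\chi$ is entire of exponential type. If $\chi$ has finitely many zeros, Hadamard's factorization gives $Q_0\chi=P(\lambda)e^{b\lambda}$ with $P$ a polynomial. Since $\chi\sim\lambda$ in the closed right half-plane, $b=0$. Then $\Lap\gamma_0$ is rational and $\gamma_0$ is an exponential polynomial. Otherwise there are infinitely many zeros, with finitely many in each right half-plane, so they have infinitely many real parts.

The second part of (A3) fails only if $h$ is an integer multiple of $2\pi/|\lambda-\lambda'|$, where $\lambda\in\mathcal Z$ and $\lambda'\ne\lambda$ is a zero of $\chi$ or $Q_0$ with the same real part. There are finitely many such pairs.

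(b) Compactness follows from the Arzel\`a--Ascoli theorem. Choose $\rho<\rho_2$ such that $\mathcal Z$ contains all zeros with $\re\lambda\ge\rho$. Surround the points of $\mathcal Z$ by small disjoint discs in $\{\rho<\re\lambda<0\}$ that contain no pole of $\chi$. Make them so small that discs centered on different vertical lines have disjoint real projections, and that their nonzero translates by $2\pi\mathrm i\mathbb Z/h$ meet neither a disc nor a zero of $Q_0$.

On $\{\re\lambda\ge\rho\}$ we have $|\Lap g|\le C\varrho$, and $|\chi|$ is bounded below outside the discs. For small $\varrho$, all zeros of $\chi+\Lap g$ in this half-plane therefore lie in the discs. By Rouch\'e's theorem each disc contains one. Also $\gamma_0(0)+g(0)\ne0$. This gives (A2) and (A3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Let $P$ range over a compact set of monic polynomials of fixed degree, and let $P(\dd/\dd t)y=0$ on $(T,\infty)$. The Cauchy data of $y$ at $T$ are bounded by $C\|y\|_{C[T,T+1]}$. This follows by compactness, since a solution that vanishes on an interval is zero. If all zeros of all $P$ have negative real parts, then $y$ and each of its derivatives are bounded by $Ce^{-\omega t}$ times the size of the Cauchy data.

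(a) Taking $P=Q$ gives the bound on $\gamma$. For small $\omega$, it also shows that $\Lap\gamma(\lambda)$ is bounded and jointly continuous on $\Theta\times\{\re\lambda\ge-\omega\}$. By (A2) and compactness we can decrease $\omega$ so that $|\chi(\lambda)|\ge c(1+|\lambda|)$ there. Then
\[
|1/\chi(\lambda)-1/(\lambda+1+\omega)|\le C(1+|\lambda|)^{-2},
\]
and Laplace inversion on $\re\lambda=-\omega$ gives $|G(t)|\le Ce^{-\omega t}$.

Let $\mathcal X^\varsigma$ be the class of functions whose $C^\varsigma[t,t+1]$ norms decay exponentially. It is closed under convolution, with uniform bounds. For $\varsigma\le1$ this follows by estimating increments. For larger $\varsigma$ it follows by induction from $(y_1*y_2)'=y_1(0)y_2+y_1'*y_2$. Now
\begin{equation}
G'=-aG-\gamma*G,\qquad G''=-aG'-\gamma-\gamma*G'.
\label{eq:G2}
\end{equation}
These identities give $G\in\mathcal X^2$. They also show that $G\in\mathcal X^{\varsigma+1}$ implies $G\in\mathcal X^{\varsigma+2}$ for $0<\varsigma\le s$. Hence $G$ and $G*\tilde G$ lie in $\mathcal X^\beta$. Gronwall's inequality gives continuous dependence of $G$ in the local uniform norm, and the $C^\beta$ bound upgrades this to $C^2$.

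(b) The identities follow from $\Lap\Delta=-\Lap g/(\chi\tilde\chi)$ and $\lambda/\chi=1+\Lap G'$. Gronwall's inequality bounds $\Psi$ by $\Delta'$ on $[0,T+1]$. The first paragraph, with $P=\lambda Q\tilde Q$ and $y=\Psi$, then bounds the Cauchy data of $g$ at $T$. With $P=Q\tilde Q$ and $y=g$ it gives \eqref{eq:tail}.

(c) Choose $\rho_3<\rho_2$ so that $\mathcal Z$ contains all zeros with real part at least $\rho_3$. Move the inversion contour to $\re\lambda=\rho_3$, using $1/\chi-1/(\lambda+1-\rho_3)=O(|\lambda|^{-2})$. The residues give \eqref{eq:expansion}. The same argument applies to $\Lap G'=-a/\chi-\Lap\gamma/\chi$. Indeed, $\Lap\gamma/\chi$ tends to zero in vertical strips, and it is integrable on the line by Plancherel's theorem and the Cauchy--Schwarz inequality.
\end{proof}

We use the following standard uniqueness property. If the $\mu_i$ are distinct, $|\mu_i|\ge b>0$, the $P_i$ are polynomials, and $\sum_iP_i(j)\mu_i^j=o(b^j)$, then all $P_i$ vanish. By (A3), the numbers $e^{\lambda h}$, $\lambda\in\mathcal Z$, are distinct. We may therefore compare coefficients in \eqref{eq:expansion} along any progression $t+jh$. Let $b_\lambda\ne0$ denote the leading coefficient of $p_\lambda$.

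\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Suppose \eqref{eq:separation} fails with $j_1=n$ and $c_0=1/n$ at some $\gamma_n,t_n,t_n',c_n$. Put $\epsilon_n=|t_n-t_n'|+|c_n-1|>0$. Divide by $\epsilon_n$ and pass to a subsequence. According as $\epsilon_n$ tends to infinity, to a positive number, or to zero, we obtain for some $\gamma\in\Theta$ and all $j\ge j_0$ one of the relations
\[
G(t'+jh)=0,\qquad G(t+jh)=cG(t'+jh),\qquad xG(t+jh)+yG'(t+jh)=0 .
\]
In the second, $(t',c)\ne(t,1)$. In the third, $|x|+|y|=1$. Comparing coefficients gives, for every $\lambda\in\mathcal Z$, respectively
\[
b_\lambda=0,\qquad e^{\lambda(t-t')}=c,\qquad x+\lambda y=0 .
\]
The first is false. The other two are impossible because $\mathcal Z$ contains points with two different real parts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

We need an elementary sampling inequality. Let $\varsigma>1$, let $I$ be a compact interval, and let $E\subset I$ meet every closed subinterval of length $\delta$. For small $\delta$,
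\begin{equation}
\|y\|_{C^1(I)}\le C\Big(\delta^{-1}\sup_E|y|+\delta^{\varsigma-1}\|y\|_{C^\varsigma(I)}\Big).
\label{eq:sampling}
\end{equation}
To see this at a point $x$, choose $\lceil\varsigma\rceil$ points of $E$ that are $\delta$-separated and within $2\lceil\varsigma\rceil\delta$ of $x$. At these points, the Taylor polynomial of $y$ at $x$ of degree $\lceil\varsigma\rceil-1$ is bounded by $\sup_E|y|+C\delta^\varsigma\|y\|_{C^\varsigma}$. Lagrange's formula then bounds $y(x)$ and $\delta y'(x)$.

Suppose the theorem is false. Then there are $\gamma_n,\tilde\gamma_n,\delta_n$ that satisfy its hypothesis with $m=n$, and
\begin{equation}
\|\tilde\gamma_n-\gamma_n\|_\infty>n\delta_n^s .
\label{eq:contrary}
\end{equation}
In particular $\delta_n\to0$. Along a subsequence, $(\gamma_n,Q_n)\to(\gamma,Q)$ and $(\tilde\gamma_n,\tilde Q_n)\to(\tilde\gamma,\tilde Q)$ in $\Theta$. Call a triple $(u,t,c)\in[0,h]\times[-H,H]\times\RR$ \emph{matched at stage $n$} if it satisfies the corresponding inequality \eqref{eq:match}.

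\paragraph{Step 1: the limits coincide.}
For large $n$ the matched triples are uniformly bounded, by \eqref{eq:separation} with $c=0$. Let $\mathcal M$ be the set of their limit points as $n\to\infty$. Every $u\in[0,h]$ occurs in some triple of $\mathcal M$. For $(u,t,c)\in\mathcal M$,
\begin{equation}
\tilde G(u+jh)=cG(t+jh)\qquad\text{if } j\ge-1,\quad u+jh\ne0,\quad t+jh\ne0 .
\label{eq:limitmatch}
\end{equation}
Lemma~\ref{lem:separation} shows that $c\ne0$.

Compare the terms with real part at least $\max(\rho_2,\tilde\rho_2)$ in the two expansions. One side contains two different real parts, so the other contains the same two. Choose $\lambda_1,\lambda_2\in\mathcal Z$ with real parts $\rho_1,\rho_2$. There are then unique $\tilde\lambda_i\in\tilde{\mathcal Z}$ with $e^{\tilde\lambda_ih}=e^{\lambda_ih}$, and on $\mathcal M$ we have
\[
\tilde b_{\tilde\lambda_i}e^{\tilde\lambda_iu}=c\,b_{\lambda_i}e^{\lambda_it},\qquad i=1,2 .
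\]
Taking moduli shows that $|c|e^{\rho_i(t-u)}$ is constant on $\mathcal M$ for $i=1,2$. Hence $|c|$ and $t_0=t-u$ are constant. It follows that $e^{(\tilde\lambda_1-\lambda_1)u}$ takes at most two values on $[0,h]$. Thus $\tilde\lambda_1=\lambda_1$, and $c$ is constant.

Now \eqref{eq:limitmatch} says that $\tilde G(x)=cG(x+t_0)$ for all $x\ge-h$ other than $0$ and $-t_0$. The only discontinuity of either response is a unit jump at zero. Therefore $t_0=0$, $c=1$, $\tilde G=G$, and $\tilde\gamma=\gamma$.

Consequently $|t-u|+|c-1|\to0$ uniformly over matched triples. Moreover, matched triples have $t\ge0$ for large $n$. Otherwise $u\to0$ along a subsequence, and the term $j=0$ of \eqref{eq:match} would tend to one.

\paragraph{Step 2: smooth offsets and amplitudes.}
Take $J=\{j_0,\dots,j_1\}$ from Lemma~\ref{lem:separation}, with $j_0h>H+T$. Let $\mathbf V(u)$ be the matrix with rows $(G(u+jh),G'(u+jh))$, $j\in J$. Letting $(t',c)\to(t,1)$ in \eqref{eq:separation} shows that $\mathbf V(u)$ has rank two on $[0,h]$. By approximating a left inverse, choose a polynomial matrix $\mathbf P(u)$ such that $\mathbf P\mathbf V$ is invertible on $[0,h]$. Define
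\[
\Phi_n(u,c,t)=\mathbf P(u)\big(\tilde G_n(u+jh)-cG_n(t+jh)\big)_{j\in J}\in\RR^2 .
\]
Near the curve $\{(u,1,u):0\le u\le h\}$, these maps are bounded in $C^\beta$ and converge in $C^2$. The limit vanishes on the curve, and its Jacobian in $(c,t)$ there is $-\mathbf P\mathbf V$.

By the implicit function theorem, for large $n$ the zeros of $\Phi_n$ in a fixed neighborhood of the curve form a graph $(c_n(u),\phi_n(u))$. In that neighborhood,
\begin{equation}
|c-c_n(u)|+|t-\phi_n(u)|\le C|\Phi_n(u,c,t)| .
\label{eq:ift}
\end{equation}
The functions $w_n(u)=(c_n(u)-1,\ \phi_n(u)-u)$ tend uniformly to zero. Implicit differentiation shows that they are bounded in $C^\beta[0,h]$. Hence $d_n:=\|w_n\|_{C^1[0,h]}\to0$.

Let $G_n^e$ extend $G_n|_{[0,\infty)}$ to negative arguments by its Taylor polynomial at zero of degree $\lceil\beta\rceil-1$. For fixed $j\ge0$, set
\[
E_{n,j}(u)=\tilde G_n(u+jh)-c_n(u)\,G_n^e(\phi_n(u)+jh).
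\]
These functions are bounded in $C^\beta[0,h]$. At a matched point $u$, inequalities \eqref{eq:match} and \eqref{eq:ift}, together with $t\ge0$, give $E_{n,j}(u)=O(\delta_n^\beta)$. By \eqref{eq:sampling}, $\|E_{n,j}\|_{C^1}=O(\delta_n^{\beta-1})$.

Integrate the gradient of $(c,t)\mapsto cG_n^e(t+jh)$ along the segment from $(1,u)$ to $(c_n(u),\phi_n(u))$. As a function of $u$, the averaged gradient converges in $C^1[0,h]$ to $(G,G')(u+jh)$, because $G_n^e$ converges in $C^2$ and $d_n\to0$. With $\Delta_n=\tilde G_n-G_n$, we obtain for each fixed $j\ge0$
\begin{equation}
\Delta_n(\cdot+jh)=w_n\cdot(G,G')(\cdot+jh)+o(d_n)+O(\delta_n^{\beta-1})\qquad\text{in }C^1[0,h].
\label{eq:linearized}
\end{equation}

\paragraph{Step 3: $d_n=O(\delta_n^{\beta-1})$.}
Suppose instead that $\delta_n^{\beta-1}=o(d_n)$ along a subsequence. By \eqref{eq:linearized}, $\Delta_n/d_n$ is bounded in $C^1$ on bounded intervals. Let $\Psi_n$ and $S_n$ be as in Lemma~\ref{lem:response}(b). By \eqref{eq:tail}, the functions $\Psi_n/d_n$ are uniformly bounded on $[0,\infty)$ and uniformly Lipschitz on $[T,\infty)$. Since $S_n$ is bounded in $C^1$, \eqref{eq:difference} shows that $\Delta_n'/d_n$ is uniformly Lipschitz on bounded subintervals of $[T,\infty)$. This gain of regularity is where (A1) enters.

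It follows that $\Delta_n(\cdot+jh)/d_n$ is precompact in $C^1[0,h]$ for $j\in J$. Apply the $C^1$ matrix $(\mathbf P\mathbf V)^{-1}\mathbf P$ to the equations \eqref{eq:linearized} with $j\in J$. Along a further subsequence,
\[
w_n/d_n\to w=(x,y)\quad\text{in }C^1[0,h],\qquad\|w\|_{C^1}=1 .
\]
Now use \eqref{eq:linearized} for all $j\ge0$. It shows that $\Delta_n/d_n$ converges in $C^1$ on bounded intervals to a function $\Delta$ with
\begin{equation}
\Delta(u+jh)=x(u)G(u+jh)+y(u)G'(u+jh),\qquad 0\le u\le h,\quad j\ge0 .
\label{eq:null}
\end{equation}
We compute the poles of $\Lap\Delta$ in two ways.

First, \eqref{eq:difference} and Gronwall's inequality show that $\Psi_n/d_n$ converges locally uniformly to a bounded function $\Psi$. Passing to the limit in \eqref{eq:difference} gives
\[
\Lap\Delta(\zeta)=-\zeta\,\Lap\Psi(\zeta)/\chi(\zeta)^2,\qquad\re\zeta>0 .
\]
Passing to the limit in distributions gives $(Q\tilde Q)(\dd/\dd t)\Psi'=0$ on $(T,\infty)$. Hence $\zeta\Lap\Psi(\zeta)$ is meromorphic, with poles only at zeros of $Q\tilde Q$. Both $(\gamma,Q)$ and $(\gamma,\tilde Q)$ satisfy (A3). Thus $\Lap\Delta$ has no pole at $\lambda+2\pi\mathrm il/h$ for $\lambda\in\mathcal Z$ and $l\ne0$.

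Second, extend $x$ and $y$ periodically from $[0,h)$. By \eqref{eq:expansion} and \eqref{eq:null},
\[
\Delta(t)=\sum_{\lambda\in\mathcal Z}\big[(x+\lambda y)p_\lambda+yp_\lambda'\big](t)\,e^{\lambda t}+O(e^{\rho_3t}).
\]
If $\varphi$ is bounded and $h$-periodic, the transform of $\varphi(t)e^{\lambda t}$ is
\[
\big(1-e^{-(\zeta-\lambda)h}\big)^{-1}\int_0^h\varphi(t)e^{-(\zeta-\lambda)t}\,\dd t .
\]
Its poles are simple and lie in $\lambda+2\pi\mathrm i\mathbb Z/h$, and the residues are the Fourier coefficients of $\varphi$. Multiplication by $t^k$ corresponds to applying $(-\dd/\dd\zeta)^k$. By (A3), these lattices are disjoint for different $\lambda\in\mathcal Z$. So, with $k=\deg p_\lambda$, the coefficient of the pole of order $k+1$ of $\Lap\Delta$ at $\lambda+2\pi\mathrm il/h$ is $k!\,b_\lambda$ times the $l$th Fourier coefficient of $x+\lambda y$.

Comparing the two computations shows that $x+\lambda y$ is constant for each $\lambda\in\mathcal Z$. Since $\mathcal Z$ has at least two points, $x$ and $y$ are constant.

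All responses satisfy $G(0)=1$ and $G'(0)=-a$, so $\Delta(0)=\Delta'(0)=0$. By \eqref{eq:G2}, $G''(0)=a^2-\gamma(0)$. Therefore \eqref{eq:null} gives
\[
x-ay=0,\qquad -ax+(a^2-\gamma(0))y=0 .
\]
As $\gamma(0)\ne0$, we get $x=y=0$. This contradicts $\|w\|_{C^1}=1$.

\paragraph{Step 4: conclusion.}
By Step 3 and \eqref{eq:linearized}, $\|\Delta_n'\|_{C[0,T+1]}=O(\delta_n^{s+1})$. By \eqref{eq:tail}, the same bound holds for $\Psi_n$ on $[0,T+1]$ and for $\tilde\gamma_n-\gamma_n$ on $[T,\infty)$. The functions $\Psi_n$ are bounded in $C^{s+1}[0,T+1]$. So \eqref{eq:sampling} with $\varsigma=s+1$ gives $\tilde\gamma_n-\gamma_n=\Psi_n'=O(\delta_n^s)$ on $[0,T+1]$. This contradicts \eqref{eq:contrary}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $H=(m_0+1)h$. Choose $m\ge m_0$ large enough for Theorem~\ref{thm:stability} and for Lemma~\ref{lem:separation} with this $H$, and put $m'=m+m_0+1$. Set
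\[
\epsilon_0=\frac1{64A\bar G},\qquad c_1=\Big(\frac{g_0}{2A}\Big)^2,\qquad K_0=\frac{20}{c_1},\qquad K=2\epsilon_0^{-2}K_0 .
\]
None of these depends on $\alpha$. Other constants below may.

We first consider a deterministic dyadic resolution $\delta=\delta_n$. With $R=\delta^{-\beta}$, assume that
\begin{equation}
K_1\log n\le\mu(\delta):=n\delta\Lambda(R)\le K_2\log n
\label{eq:mu}
\end{equation}
for fixed $K_1,K_2>0$. Then $\delta\asymp(\log n/n)^{1/(\alpha\beta+1)}$ and $\delta^s\asymp r_n$.

A jump of $L$ at time $\tau\in(0,nh]$ has \emph{index} $k_\tau=\lceil\tau/h\rceil$, \emph{phase} $u_\tau=k_\tau h-\tau\in[0,h)$, and \emph{amplitude} $z_\tau=\kappa_\tau(L_\tau-L_{\tau-})$. Call it \emph{large} if $|L_\tau-L_{\tau-}|>\epsilon_0R$, and \emph{strong} if $|L_\tau-L_{\tau-}|>2AR/g_0$. Strong jumps are large. The numbers of large and of strong jumps with phase in a given bin are Poisson. Their means are at most $\epsilon_0^{-2}\mu$ and at least $c_1\mu$, respectively. Define
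\[
e_k=Y_k-\sum_{\tau\text{ large},\ 0\le k-k_\tau\le\ell}z_\tau G(kh-\tau).
\]
A large jump is \emph{$B$-clean} if $|e_k|\le B$ whenever $|k-k_\tau|\le m'$.

\begin{lemma}
\label{lem:events}
Assume \eqref{eq:mu} and $\alpha(s+1)>1$. With probability tending to one, uniformly over the models:
\begin{enumerate}
\item[(i)] the indices of the large jumps lie in $[2\ell,n-2\ell]$ and are more than $4\ell$ apart;
\item[(ii)] $|e_k|\le R/4$ for all $k$, and every large jump is $\delta R$-clean;
\item[(iii)] if $K_1\ge K_0$, every bin contains the phases of at least $2q$ strong jumps.
\end{enumerate}
Moreover, for each $\vartheta>0$ and every sufficiently large constant $B$, with probability at least $1-CB^{-3}-o(1)$:
\begin{enumerate}
\item[(iv)] every bin contains the phases of fewer than $\vartheta q$ large jumps that are not $B$-clean.
\end{enumerate}
\end{lemma}

\begin{proof}
The large jumps form a homogeneous Poisson process with expected total number $O(\delta^{-1}\log n)$. So (i) fails with probability $O(\ell\delta^{-2}\log^2n/n)$, which tends to zero because $\alpha\beta>1$. A Poisson variable with mean $b\ge20\log n$ is below $b/2$ with probability at most $e^{-b/8}\le n^{-2}$. There are at most $n$ bins, so (iii) follows.

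\emph{Decomposition of the errors.} Let $L^\circ$ be $L$ with its large jumps removed. Enlarge $\mathcal F_t$ by the whole process of large jumps to obtain $\mathcal G_t$. By the independence in the L\'evy--It\^o decomposition, $(W,L^\circ)$ is a L\'evy process relative to $(\mathcal G_t)$. Put $\dd X=\sigma\,\dd W+\kappa\,\dd L^\circ$ and
\[
U_k=\int_0^{kh}G(kh-r)\,\dd X_r,\qquad
D_k=|\eta_k|+\bar G|v_0|+\int_0^{kh}|G(kh-r)|(A+|\xi_r|)\,\dd r .
\]
The variables $D_k$ are $\mathcal F_0$-measurable, and $\EE D_k^6\le C$. With probability tending to one there are at most $n$ large jumps, all smaller than $n^{2/\alpha}$. Those with $k-k_\tau>\ell$ then contribute at most $Cn^{1+2/\alpha}e^{-\omega\ell h}\le1$ to $Y_k$. By \eqref{eq:voc},
\begin{equation}
|e_k|\le D_k+|U_k|+1 .
\label{eq:ek}
\end{equation}

For bounded deterministic $\varphi$ and $x>0$ we have
\begin{equation}
\PP\Big(\Big|\int_{t_1}^{t_2}\varphi\,\dd X\Big|>x\ \Big|\ \mathcal G_{t_1}\Big)\le C\int_{t_1}^{t_2}\Big(\frac{\varphi^2}{x^2}+\frac{|\varphi|^\alpha}{x^\alpha}\Big)\dd r .
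\label{eq:weak}
\end{equation}
Indeed, a jump $(r,z)$ with $|\varphi(r)z|>x$ occurs with probability at most $\int\Lambda(x/|\varphi|)\,\dd r$. Since $\nu$ is symmetric, removing these jumps leaves a martingale. Its conditional variance is at most $C\int(\varphi^2+x^{2-\alpha}|\varphi|^\alpha)\,\dd r$, and Chebyshev's inequality applies.

\emph{Proof of (ii).} By Markov's inequality, $\max_kD_k\le n^{1/5}$ with probability tending to one. Since $(\beta-1)/(\alpha\beta+1)>1/5$, this is $o(\delta R)$.

The martingale that defines $U_k$ has jumps of size at most $A\bar G\epsilon_0R=R/64$. Its exponential supermartingale and the inequality $e^y-1-y\le y^2e^{|y|}/2$ give, for $\theta>0$,
\[
\log\EE e^{\pm\theta U_k}\le C\theta^2\big(1+e^{\theta R/64}R^{2-\alpha}\big).
\]
For $\theta=32\alpha R^{-1}\log R$ the right side tends to zero. Since $R^\alpha\ge n^{1/2}$ for large $n$,
\[
\PP(|U_k|>R/8)\le3R^{-4\alpha}\le3n^{-2}.
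\]
With \eqref{eq:ek}, this proves the first assertion of (ii).

For the second, condition on $\mathcal G_0$ and use \eqref{eq:weak}. The probability that $|U_k|>\delta R/2$ for some $k$ within $m'$ of the index of a large jump is at most
\[
C\delta^{-1}(\log n)(\delta R)^{-\alpha}=C\delta^{\alpha(s+1)-1}\log n\to0 .
\]

\emph{Proof of (iv).} For $|j|\le m'$, split $U_{k+j}$ at time $(k-\ell)h$. By \eqref{eq:weak}, all the earlier parts are bounded by one, except with probability $O(ne^{-\alpha\omega\ell h})=o(1)$. For $B\ge6$, by \eqref{eq:ek}, a large jump that is not $B$-clean then satisfies one of
\begin{align*}
\text{(I)}\quad&\max_{|j|\le m'}D_{k_\tau+j}>B/3,\\
\text{(II)}\quad&\max_{|j|\le m'}\Big|\int_{(k_\tau-\ell)h}^{(k_\tau+j)h}G\big((k_\tau+j)h-r\big)\,\dd X_r\Big|>B/3 .
\end{align*}

The fraction of indices at which (I) would hold is $\mathcal F_0$-measurable and has mean at most $CB^{-6}$. It is thus at most $B^{-3}$, except with probability $CB^{-3}$. In that case, given $\mathcal F_0$, the number of large jumps of type (I) in a bin is Poisson with mean at most $CB^{-3}\mu$.

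On the $\mathcal G_0$-measurable event (i), the time intervals in (II) are disjoint. Apply \eqref{eq:weak} to them successively. Given $\mathcal G_0$, any $p$ specified large jumps are all of type (II) with probability at most $(CB^{-\alpha})^p$.

A Poisson set with mean size $b$ has on average $b^p/p!$ subsets of size $p$. Take $p=\lceil\vartheta q/2\rceil$. Outside the exceptional events above, a given bin contains $p$ jumps of one of the two types with probability at most
\[
2\,\frac{(CB^{-\alpha}\mu)^p}{p!}\le2\Big(\frac{C'K_2}{\vartheta B^\alpha}\Big)^p\le2n^{-2},
\]
provided $B$ is large enough. A union bound over the bins completes the proof.
\end{proof}

\paragraph{Bursts come from large jumps.}
Work on the events (i) and (ii). If $|Y_k|\ge R$, there is a unique large jump with $0\le k-k_\tau\le\ell$, and it satisfies $|z_\tau G(kh-\tau)|\ge3R/4$. If $k-k_\tau>m_0$, then \eqref{eq:m0} gives $|z_\tau|g_0\ge3R$, so the level is also reached at an index in $[k_\tau,k_\tau+m_0]$.

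Thus each burst lies at most $m_0$ steps after the index of a large jump, and each large jump produces at most one burst. A strong jump has $|z_\tau|g_0>2R$ and produces exactly one. Furthermore, $\mathcal N(R)$ equals the number of bursts. By the law of large numbers for the Poisson totals, with probability tending to one,
\begin{equation}
\tfrac12c_1\,\mu(\delta)\le(\delta/h)\,\mathcal N(R)\le2\epsilon_0^{-2}\mu(\delta).
\label{eq:count}
\end{equation}

\paragraph{The selected resolution.}
Let $\delta_-$ be the largest resolution with $\mu<K_0\log n$. Let $\delta_+$ be the smallest with $\mu\ge2Kc_1^{-1}\log n$. Both satisfy \eqref{eq:mu} with suitable constants. The left side of \eqref{eq:select} is nondecreasing in $\delta$, so \eqref{eq:count} gives $\delta_-<\widehat\delta\le\delta_+$ with probability tending to one. This range contains a bounded number of resolutions, each satisfying \eqref{eq:mu} with $K_1=K_0$. It suffices to analyze the estimator at one of them.

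\paragraph{Every bin has a clean match.}
Work on the events (i)--(iv), with $\vartheta\le1$ to be fixed below. Each bin contains at least $q$ strong $B$-clean jumps, so $\mathcal J(\gamma)\le B$. Hence $\mathcal J(\widehat\gamma_n)\le B+1$.

Fix a bin $I$, and let $\widehat G$ be the response of $\widehat\gamma_n$. There are $q$ bursts, each admitting a triple $(u,i,z)$ with $u\in I$ and misfit at most $B+2$ in \eqref{eq:residual}. The term $j=i$ shows that $|z|\ge R/(2\bar G)$ for large $n$. For such a burst $k$, caused by the jump $\tau$, put $t=(k-i)h-\tau\in[-H,H]$ and $c=z_\tau/z$. Then $t\equiv u_\tau$ modulo $h$, and
\begin{equation}
\max_{-1\le j\le m}|\widehat G(u+jh)-cG(t+jh)|\le\frac{2\bar G}{R}\Big(B+2+\max_{|k'-k_\tau|\le m'}|e_{k'}|\Big).
\label{eq:witness}
\end{equation}
By (ii), the right side is at most $4\bar G\delta$ for large $n$. With \eqref{eq:m0} this gives $|c|\ge g_0/(2\bar G)$.

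Let $(u,t,c)$ and $(u',t',c')$ belong to two of these bursts. Since $|u-u'|\le\delta$ and $\widehat G$ is Lipschitz on $[0,\infty)$,
\[
\max_{0\le j\le m}|cG(t+jh)-c'G(t'+jh)|\le C\delta .
\]
Dividing by $c$ and applying Lemma~\ref{lem:separation} yields $|t-t'|\le C_2\delta$, where $C_2$ does not depend on $B$ or $\vartheta$. The true phases of the $q$ jumps therefore occupy at most $2C_2+3$ bins. Choose $\vartheta=1/(2C_2+3)$. By (iv), at least one of the $q$ jumps is $B$-clean. For that jump, the right side of \eqref{eq:witness} is at most $4\bar G(B+1)\delta^\beta$.

This holds for every bin. So Theorem~\ref{thm:stability} applies with $\delta$ replaced by $\max\{2,[4\bar G(B+1)]^{1/\beta}\}\delta$. We conclude that $\|\widehat\gamma_n-\gamma\|_\infty\le C_Br_n$ with probability at least $1-CB^{-3}-o(1)$. Letting $B\to\infty$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

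\paragraph{Reduction to Gaussian laws.}
In the linear model, conditionally on $L$, the vector $Y$ is Gaussian with mean and covariance
\begin{equation}
\mathbf m_k=\kappa\int_0^{kh}G(kh-r)\,\dd L_r,\qquad
\Sigma_{k,k+j}=\sigma^2\int_0^{kh}G(t)G(t+jh)\,\dd t\quad(j\ge0).
\label{eq:gauss}
\end{equation}
We claim that the eigenvalues of $\Sigma$ are bounded below, uniformly in $n$ and $\gamma$. For $x\in\RR^n$ put $y(t)=\sum_kx_kG(t-(n-k)h)$. Then $x^\top\Sigma x=\sigma^2\|y\|^2_{L^2(0,nh)}$. The distribution $y'+ay+\gamma*y$ consists of point masses $x_k$ at $(n-k)h$. Test it against translates of a fixed smooth function that is supported in $(-h/2,h/2)$ and equals one at zero. Summing the squares gives
\[
|x|^2\le C\big(\|y\|_{L^2(0,nh)}^2+\|\gamma*y\|_{L^2(0,nh)}^2\big)\le C\|y\|_{L^2(0,nh)}^2,
\]
which proves the claim.

The sum of the two Kullback--Leibler divergences between Gaussian laws is
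\[
\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\big]+\tfrac12(\mathbf m-\mathbf m')^\top(\Sigma^{-1}+\Sigma'^{-1})(\mathbf m-\mathbf m').
\]
Hence, with $\|\cdot\|_F$ the Frobenius norm, the conditional laws under two kernels satisfy
\begin{equation}
\KL\le C\big(|\mathbf m-\mathbf m'|^2+\|\Sigma-\Sigma'\|_F^2\big).
\label{eq:kl}
\end{equation}

Choose $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_\infty=1$, orthogonal to all polynomials of degree below $\lceil\beta\rceil$. For small $\delta$, let $M=\lfloor\min(h,T)/\delta\rfloor$ and $I_i=[(i-1)\delta,i\delta)$. Define
\[
\gamma_x(t)=\gamma_0(t)+\varepsilon\delta^s\sum_{i=1}^Mx_i\,\psi(t/\delta-i+1),\qquad x\in[-1,1]^M .
\]
For a small fixed $\varepsilon>0$, all these kernels belong to $\Theta_\varrho(\gamma_0)$.

\paragraph{Proof of (a).}
Define $\delta$ by $\mu(\delta)=\frac14\log(1/\delta)$, with $\mu$ as in \eqref{eq:mu}. Then $\delta^s\asymp r_n$. For $x\in\{0,1\}^M$, let $x^{(i)}$ be $x$ with its $i$th coordinate flipped, and put $\Delta=G_{x^{(i)}}-G_x$.

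By \eqref{eq:difference}, $\Delta$ is the convolution of one bump with $G_x*G_{x^{(i)}}$. The latter function vanishes at zero and obeys Lemma~\ref{lem:response}(a). On $I_i$ we use its Lipschitz bound. To the right of $I_i$ we subtract its Taylor polynomial and use the vanishing moments of $\psi$. This gives
\[
|\Delta(t)|\le C\varepsilon\big(\delta^\beta\mathbf 1_{I_i}(t)+\delta^{2\beta-1}e^{-\omega t}\big).
\]
By \eqref{eq:gauss}, the entries $\Sigma_{k,k+j}$ change by at most $C\delta^{\beta+1}e^{-\omega jh}$. Thus $\|\Sigma-\Sigma'\|_F^2\le Cn\delta^{2\beta+2}$, which tends to zero because $2\beta+2>\alpha\beta+1$.

Let $\mathcal A$ be generated by the times $\tau\le nh$ and absolute sizes $l_\tau$ of all jumps of $L$. Given $\mathcal A$, their signs are independent and symmetric. Therefore
\[
\EE\big[|\mathbf m-\mathbf m'|^2\mid\mathcal A\big]=\kappa^2\sum_\tau l_\tau^2\sum_{k=1}^n\Delta(kh-\tau)^2\le C\varepsilon^2(V_i+V),
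\]
where
\[
V_i=\delta^{2\beta}\sum_{u_\tau\in I_i}l_\tau^2,\qquad V=\delta^{4\beta-2}\sum_\tau l_\tau^2 .
\]
By scaling, $V=O_{\PP}\big((n\delta^{\alpha(2\beta-1)})^{2/\alpha}\big)$. This tends to zero because $\alpha(\beta-1)>1$.

The variables $V_i$ are independent. With probability $e^{-\mu}=\delta^{1/4}$, no jump with phase in $I_i$ exceeds $\delta^{-\beta}$. The smaller jumps are independent of this event, and their contribution to $V_i$ has mean $\alpha\mu/(2-\alpha)$. Hence each $i$ belongs to the set
\[
\mathcal S=\{i\le M:\ V_i\le2\alpha\mu/(2-\alpha)\}
\]
with probability at least $\delta^{1/4}/2$. With probability tending to one, $|\mathcal S|\ge\delta^{-1/2}$ and $V\le1$.

Fix such a realization of $\mathcal A$, and let $P_x$ be the conditional law of $(L,Y)$ under $\gamma_x$. By \eqref{eq:kl} and the chain rule,
\[
\KL(P_{x^{(i)}}\|P_x)\le C\varepsilon^2\log(1/\delta)+C\qquad\text{for all $x$ and all $i\in\mathcal S$.}
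\]
For any estimator, the events $\Omega_x=\{\|\check\gamma_n-\gamma_x\|_\infty<\varepsilon\delta^s/2\}$ are disjoint. Fano's inequality~\cite{tsybakov} gives, for each $x$,
\[
\frac1{|\mathcal S|}\sum_{i\in\mathcal S}P_{x^{(i)}}(\Omega_{x^{(i)}})\le\frac{\max_{i\in\mathcal S}\KL(P_{x^{(i)}}\|P_x)+\log2}{\log|\mathcal S|}\le C\varepsilon^2+o(1).
\]
Average over $x\in\{0,1\}^M$. Each map $x\mapsto x^{(i)}$ is a bijection, so the left side becomes $2^{-M}\sum_xP_x(\Omega_x)$. After averaging over $\mathcal A$, some $x$ has unconditional success probability at most $C\varepsilon^2+o(1)$. Choosing $\varepsilon$ small proves (a).

\paragraph{Proof of (b).}
Let $p=\lceil\log n/(\omega h)\rceil$ and $\delta=\min(h,T)/(p+1)$, so that $M=p+1$. The map
\[
x\longmapsto\Big(\int_0^\infty G_x(t)G_x(t+jh)\,\dd t\Big)_{0\le j<p}
\]
is continuous from the boundary of $[-1,1]^{p+1}$ to $\RR^p$. By the Borsuk--Ulam theorem it takes the same value at some boundary points $x$ and $-x$. The corresponding kernels are $2\varepsilon\delta^s$ apart, and $|G_x-G_{-x}|(t)\le C\delta^se^{-\omega t}$. Writing $\int_0^{kh}=\int_0^\infty-\int_{kh}^\infty$ in \eqref{eq:gauss}, we find
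\[
|\Sigma_{k,k+j}-\Sigma'_{k,k+j}|\le C\delta^se^{-\omega jh}\big(\mathbf 1_{\{j\ge p\}}+e^{-2\omega kh}\big).
\]
Hence $\|\Sigma-\Sigma'\|_F^2\le C\delta^{2s}(ne^{-2\omega ph}+1)\to0$. Both means vanish. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two laws tends to zero. Under one of them, any estimator errs by at least $\varepsilon\delta^s\asymp(\log n)^{-s}$ with probability at least $1/2-o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:alias}}

The response $G$ of $\gamma_0$ is a decaying exponential polynomial. The functions $G(u+jh)G(u+j'h)$, $j,j'\ge0$, therefore span a finite-dimensional space $\mathcal V$ on $[0,h]$. All their exponents have negative real parts, so $1\notin\mathcal V$. Choose $\psi_1,\psi_2\in C_c^\infty(0,h)$ orthogonal to $\mathcal V$, with $\psi_1\ne0$, $\int\psi_1=0$, and $\int\psi_2=1$.

For small $\varepsilon\neq0$, the implicit function theorem gives $\vartheta=O(\varepsilon^2)$ such that $w=1+\varepsilon\psi_1+\vartheta\psi_2$ satisfies $\int_0^hw^{-\alpha/(2-\alpha)}=h$. Extend $w$ periodically, and define
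\[
\phi^{-1}(x)=\int_0^xw^{-\alpha/(2-\alpha)},\qquad\tilde G=(\phi')^{1/\alpha}\,G\circ\phi .
\]
Then $\phi(t+h)=\phi(t)+h$ and $(\phi')^{2/\alpha-1}=w\circ\phi$.

For real $\theta_1,\dots,\theta_n$, put $y_i(u)=\sum_{k\ge i}\theta_kG(u+(k-i)h)$. In the linear model,
\[
-\log\EE\exp\Big(\mathrm i\sum_k\theta_kY_k\Big)=\sum_{i=1}^n\int_0^h\Big(\frac{\sigma^2}2y_i^2+\kappa^\alpha|y_i|^\alpha\Big)\dd u .
\]
Replace $G$ by $\tilde G$ and change variables. The integrals $\int|y_i|^\alpha$ are unchanged. The integrals $\int y_i^2$ become $\int wy_i^2$, which has the same value because $y_i^2\in\mathcal V$. So the sampled laws agree. Also $\tilde G\ne G$, since $\int_0^t|\tilde G|^\alpha=\int_0^{\phi(t)}|G|^\alpha$, the zeros of $G$ on $[0,\infty)$ are isolated, and $\phi$ is not the identity.

It remains to show that $\tilde G$ is the response of a kernel. The function $\Delta=\tilde G-G$ is smooth and vanishes near zero. It and each of its derivatives are $O(\varepsilon e^{-\omega t})$ for some $\omega>0$. After decreasing $\omega$, the same is true of $b=\Delta'+a\Delta+\gamma_0*\Delta$. For small $\varepsilon$ it is also true of the Neumann series $r=\sum_{i\ge1}(-b)^{*i}$, which solves $r=-b-b*r$. Since $\Lap\tilde G=(1+\Lap b)/\chi$,
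\[
1/\Lap\tilde G=\chi\,(1+\Lap r)=\lambda+a+\Lap\tilde\gamma,\qquad\tilde\gamma=\gamma_0+r'+ar+\gamma_0*r .
\]
For small $\varepsilon$ this function has no zero in $\re\lambda\ge0$. The kernel $\tilde\gamma$ is smooth, decays exponentially, and tends to $\gamma_0$ in $C^s[0,\infty)$ as $\varepsilon\to0$.\qed

\end{document}
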